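# The Monotone Density MLE under Biased Sampling with Any Number of Samples: A Chernoff Limit under a Sharp Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum likelihood estimator of a decreasing density $g_0$ from $s$ biased samples of total size $n$. Chan, Ling, Sit and Yam (2018) derived its pointwise Chernoff limit for fixed $s$, Lipschitz weights bounded away from zero, and a differentiable, strictly decreasing density on a compact interval. We derive this limit for any $s=s_n\le n$ and for measurable weights that may vanish or be unbounded. The normalized weights must overlap uniformly and be dominated by a multiple of their average, and this average must converge uniformly in ratio to a positive function $v$. The only further global requirement is that $1/v(X)\in L^q$ and $\log g_0(X)\in L^m$ with $3/q+1/m<2$, where $X$ has density $vg_0$. The limit then holds at almost every point of the support. For every pair $(q,m)$ violating the inequality we construct a counterexample. Finally, suppose that $v(x)\sim c_0x^\alpha$ at the origin with $\alpha\ge2$, that $g_0$ is Hölder there, and that the moment condition holds away from the origin. We show that the rate is then $n^{1/(\alpha+1)}$ and identify the limit, which involves a Poisson process.

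*Keywords and phrases:* Chernoff distribution, double truncation, Grenander estimator, maximal function, $s$-sample biased sampling.

## 1. Introduction

### 1.1. Background and Main Results

The maximum likelihood estimator (MLE) of a decreasing density was found by Grenander (1956), and its cube-root limit is due to Prakasa Rao (1969); see also Groeneboom (1985). El Barmi and Nelson (2002) treated one biased sample by a change of variable. For several biased samples, the model of Vardi (1985) and Gill, Vardi and Wellner (1988), the likelihood couples all values of the density through the normalizing constants. The limit distribution in that model was obtained by Chan et al. (2018). Chan et al. (2021) then showed that the MLE is asymptotically equivalent to the slope of the least concave majorant of Vardi's estimator. Estimators of the latter type are studied in general by Westling and Carone (2020).

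The theorem of Chan et al. (2018) keeps the number of samples fixed. It requires a compact support, on which the density, the absolute value of its derivative and all the weights are bounded away from zero and infinity, and it requires Lipschitz weights. This excludes length bias on an interval starting at zero, stratified and truncated samples, and the exponential density. Our aim is to remove these restrictions and to locate the point at which the conclusion fails.

Let $\mathcal G$ be the class of decreasing (that is, non-increasing) left-continuous densities on $(0,\infty)$. Fix $g_0\in\mathcal G$ and put $b=\sup\{x:g_0(x)>0\}\le\infty$. We observe independent variables $X_{ij}$, $1\le i\le s$, $1\le j\le n_i$, where $X_{ij}$ has density
$$v_ig_0,\qquad v_i=w_i\Big/\int w_ig_0 .$$
The weights $w_i\ge0$ are known and measurable, with $0<\int w_ig_0<\infty$. Both $s$ and the weights may depend on $n=\sum_in_i$, and $n_i=1$ is allowed. The monotone MLE $\hat g_n$ maximizes
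$$L_n(g)=\prod_{i=1}^s\prod_{j=1}^{n_i}\frac{g(X_{ij})}{\int w_ig}$$
over $\mathcal G$. We set $L_n(g)=0$ if a numerator is zero or a denominator is infinite.

Put $\lambda_i=n_i/n$ and $\bar v_n=\sum_i\lambda_iv_i$. Assumptions 2.1 below state that

- (A) $\bar v_n/v\to1$ uniformly, for some positive function $v$;
- (B) the ratios $v_i/\bar v_n$ are uniformly bounded;
- (C) the samples overlap, in the sense of a spectral gap;
- (D) if $X$ has density $vg_0$, then $1/v(X)\in L^q$ and $\log g_0(X)\in L^m$ with $3/q+1/m<2$.

Let $H(x)=\int_0^xv$. Call $t\in(0,b)$ *regular* if $g_0$ and $H$ are differentiable at $t$ and $H'(t)=v(t)$. By Lebesgue's theorems, almost every point of $(0,b)$ is regular. Let $W$ be a standard two-sided Brownian motion, and write
$$\mathbb Y=\arg\max_t\{W(t)-t^2\},\qquad \sigma(t)=\left(\frac{4g_0(t)|g_0'(t)|}{v(t)}\right)^{1/3}.$$

**Theorem 1.1.** *Under Assumptions 2.1, $\hat g_n$ exists and is unique with probability tending to one, and at every regular point $t_0$,*
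$$n^{1/3}\{\hat g_n(t_0)-g_0(t_0)\}\xrightarrow{d}\sigma(t_0)\mathbb Y .$$

The limit is zero if $g_0'(t_0)=0$. Theorem 1.1 of Chan et al. (2018) is a special case; see Section 2. The range of exponents in (D) cannot be enlarged, even by adding a boundary point.

**Theorem 1.2.** *Let $1\le q\le\infty$ and $0<m<\infty$ satisfy $3/q+1/m\ge2$. There is a one-sample model satisfying (A)–(C), with $1/v(X)\in L^q$ and $\log g_0(X)\in L^m$, and there is a point $t_0$ near which $w_1$ is constant and $g_0$ is linear with negative slope, such that*
$$n^{1/3}\{\hat g_n(t_0)-g_0(t_0)\}\to\infty$$
*in probability along a subsequence.*

Assumption (D) also fails when the average weight vanishes at least quadratically at the origin, and in this case we can identify the limit. Let $\mathbb N$ be a unit-rate Poisson process on $[0,\infty)$ independent of $W$. Let $\mathbb S$ be the left derivative of its least concave majorant, and put
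$$\mathbb V_\alpha=\int_0^\infty\{\mathbb S(t^{\alpha+1})-1\}\,dt .$$

**Theorem 1.3.** *Assume (A)–(C). Suppose that for every $x_0\in(0,b)$, (D) holds with $1(X>x_0)/v(X)$ in place of $1/v(X)$. Suppose that $g_*=g_0(0+)<\infty$ and that, as $x\downarrow0$,*
$$v(x)\sim c_0x^\alpha,\qquad g_*-g_0(x)=O(x^\zeta),$$
*where $\alpha\ge2$ and $c_0,\zeta>0$. Put $\beta=1/(\alpha+1)$ and $c_\alpha=g_*^{1-\beta}\{(\alpha+1)/c_0\}^\beta$. Then $0<\mathbb V_\alpha<\infty$ almost surely, and at every regular point $t_0$,*
$$n^{\beta}\{\hat g_n(t_0)-g_0(t_0)\}\xrightarrow{d}1(\alpha=2)\,\sigma(t_0)\mathbb Y-c_\alpha g_0(t_0)\mathbb V_\alpha .$$

### 1.2. Examples

*Stratified and enriched samples.* Take a fixed number of samples with positive limiting fractions. Then (A)–(C) hold whenever the supports of the weights cover $(0,b)$ and form a connected overlap graph. Indicator weights are allowed.

*Doubly truncated data.* In the setting of Efron and Petrosian (1999), each observation has its own window. The conditional likelihood given the windows is $L_n$ with $s=n$, so there are as many unknown normalizing constants as observations. Proposition 2.2(ii) gives conditions on the windows under which Theorem 1.1 applies.

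*Size bias.* Let $s=1$, $w_1(x)=x^\alpha$ with $\alpha>0$, and $g_0(x)=e^{-x}$. Then (D) holds exactly when $\alpha<2$. Length bias gives the Chernoff limit, area bias adds an independent negative term, and volume bias reduces the rate to $n^{1/4}$.

### 1.3. An Overview of the Proof

If $\bar v_n$ were known, one could pool the data and compute a weighted Grenander estimator $\tilde g_n$, which we call the oracle. A deterministic argument shows that $\hat g_n$ equals $\tilde g_n/\int\tilde g_n$ up to a uniform relative error of order $\max_i|\int v_i\tilde g_n-1|$. The constant does not depend on $s$.

It then suffices to show that these linear functionals, and $\int\tilde g_n$, have errors $o_p(n^{-1/3})$. Their fluctuations are controlled by a bounded differences inequality. Their bias is an integral of the pointwise bias of $\tilde g_n$, which is $o(n^{-1/3})$ almost everywhere because $\mathbb Y$ is symmetric. A maximal function supplies the domination needed to integrate, and (D) makes the dominating function integrable.

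### 1.4. Organization

Section 2 states the assumptions and verifies them in examples. Section 3 compares the MLE with the oracle, and Section 4 studies the oracle. The three theorems are proved in Section 5. Section 6 contains a discussion.

## 2. Notation and Assumptions

Integrals without limits are over $(0,b)$ whenever the integrand vanishes beyond $b$. Let $\mathbb P_n$ be the empirical measure of the pooled sample. Its mean $P_n$ has density $\bar v_ng_0$. Put $H_n(x)=\int_0^x\bar v_n$, which is at most $1/g_0(x)<\infty$ for $x<b$. For $\xi\in\mathbb R^s$, define
$$\|\xi\|^2=\sum_i\lambda_i\xi_i^2,\qquad \pi_i=\frac{\lambda_iv_i}{\bar v_n},\qquad V_\xi(x)=\min_{c\in\mathbb R}\sum_i\pi_i(x)(\xi_i-c)^2 .$$
We call $\xi$ *centered* if $\sum_i\lambda_i\xi_i=0$. The letter $C$ denotes constants that do not depend on $n$.

**Assumptions 2.1.** There are a measurable $v:(0,b)\to(0,\infty)$, constants $K\ge1$ and $\kappa\in(0,1]$, and numbers $\delta_n\to0$ such that the following hold for all large $n$.

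(A) $|\bar v_n-v|\le\delta_nv$ on $(0,b)$.

(B) $v_i\le K\bar v_n$ on $(0,b)$ for every $i$.

(C) $\int V_\xi\,\bar v_ng_0\ge\kappa\|\xi\|^2$ for every centered $\xi$.

(D) If $X$ has density $vg_0$, then $1/v(X)\in L^q$ and $E|\log g_0(X)|^m<\infty$ for some $q\in[1,\infty]$ and $m\in(0,\infty)$ with $3/q+1/m<2$.

By (A), $vg_0$ is a density. We always assume (A) and take $n$ so large that $\delta_n\le1/2$. Note that (D) forces $q>3/2$ and $m>1/2$. Assumption (C) is a quantitative form of the connectedness condition of Gill, Vardi and Wellner (1988), since
$$\int V_\xi\,\bar v_ng_0=\frac12\sum_{i,j}\lambda_i\lambda_j(\xi_i-\xi_j)^2\int\frac{v_iv_jg_0}{\bar v_n}.\tag{2.1}$$
In particular, (B) and (C) hold for any $s$ if all weights lie between two fixed positive constants.

**Proposition 2.2.**

(i) *Let $s$ and the weights be fixed, and let $n_i/n\to\lambda_i^0>0$. Suppose that $\sum_iw_i>0$ on $(0,b)$, and that the graph joining $i$ and $j$ when $\int w_iw_jg_0>0$ is connected. Then (A)–(C) hold with $v=\sum_i\lambda_i^0v_i$.*

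(ii) *Let $s=n$ and $w_i=1_{[A_i,A_i']}$, where the windows are i.i.d. Suppose that, for some $c>0$, we have $\int w_1g_0\ge c$ almost surely and $\Pr(A_1<x<A_1')\ge c$ for all $x\in(0,b)$. Then (A)–(C) hold for almost every sequence of windows, with $v=Ev_1\ge c$.*

*Proof.* (i) Assumption (A) is immediate, and (B) follows from $v_i\le\bar v_n/\lambda_i$. The quadratic forms (2.1) converge to the Laplacian form of a connected weighted graph. That form vanishes only on constant vectors, which gives (C).

(ii) As functions of the window, $v_1(x)$ and $v_1(x)v_1(y)$ are fixed bounded functions multiplied by indicators of quadrants. They therefore form Glivenko–Cantelli classes. Since $v\ge c$ and $v_i\le1/c$, this gives (A), (B) and the almost sure uniform convergence
$$k_n(x,y)=\frac{\sum_i\lambda_iv_i(x)v_i(y)}{\sqrt{\bar v_n(x)\bar v_n(y)}}\longrightarrow k(x,y)=\frac{E\{v_1(x)v_1(y)\}}{\sqrt{v(x)v(y)}} .$$
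Define $\mathcal T_n:(\mathbb R^s,\|\cdot\|)\to L^2(g_0\,dx)$ by $\mathcal T_n\xi=\sum_i\lambda_i\xi_iv_i/\sqrt{\bar v_n}$. The left side of (C) equals $\|\xi\|^2-\|\mathcal T_n\xi\|^2$. Thus the largest eigenvalue of $\mathcal T_n^*\mathcal T_n$ is $1$, with a constant eigenvector, and (C) says that the second is at most $1-\kappa$. The operator $\mathcal T_n\mathcal T_n^*$ has the same nonzero eigenvalues and has kernel $k_n$. It converges in norm to the compact operator $\mathcal K$ with kernel $k$. Hence it suffices to show that $1$ is a simple eigenvalue of $\mathcal K$.

The quantity $\|\psi\|^2-\langle\psi,\mathcal K\psi\rangle$ is the expected variance of $\psi/\sqrt v$ under the density $v_1g_0$. If it is zero, then $\psi/\sqrt v$ is a.e. constant on almost every window. Each $x\in(0,b)$ has a neighborhood that lies in the window with positive probability. So $\psi/\sqrt v$ is locally a.e. constant, and therefore a.e. constant on $(0,b)$. $\square$

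After a translation of the support, the assumptions of Chan et al. (2018) imply those of part (i). They also imply (D) with $q=\infty$, and they make every interior point regular. In part (ii), (D) reduces to $E|\log g_0(X)|^m<\infty$ for some $m>1/2$.

## 3. Existence, Uniqueness and Characterization of $\hat g_n$

### 3.1. Characterization via Weighted Grenander Estimators

Almost surely, the pooled order statistics satisfy $0=T_0<T_1<\dots<T_n<b$, and $\int_0^{T_n}w_i>0$ for every $i$. Let $\mathcal S$ be the set of decreasing functions that equal a positive constant on each $(T_{j-1},T_j]$ and vanish after $T_n$.

For a function $\omega>0$ on $(0,b)$ with $\int_0^x\omega<\infty$ for all $x<b$, put
$$\Gamma[\omega](x)=\inf_{0\le y<x}\ \sup_{x\le z<b}\ \frac{\mathbb P_n(y,z]}{\int_y^z\omega}.\tag{3.1}$$
This is the Grenander estimator of the data transformed by $x\mapsto\int_0^x\omega$, read on the original scale. It therefore has the following standard properties; see Groeneboom and Jongbloed (2014) and, for (G3), Balabdaoui et al. (2011, Corollary 2.2).

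(G1) $\Gamma[\omega]$ is the unique maximizer of $\int\log g\,d\mathbb P_n-\int\omega g$ over $\mathcal S$, and $\int\omega\Gamma[\omega]=1$.

(G2) For every decreasing left-continuous step function $\psi$ on $(0,T_n]$, we have $\int\psi\,d\mathbb P_n\le\int\psi\,\omega\Gamma[\omega]$. Equality holds for $\psi=\log\Gamma[\omega]$.

(G3) For $a>0$, $\Gamma[\omega](x)\ge a$ if and only if the largest maximizer of $t\mapsto\mathbb P_n(0,t]-a\int_0^t\omega$ on $[0,b)$ is at least $x$.

Formula (3.1) also shows that
$$c_1\omega\le\omega'\le c_2\omega\quad\Longrightarrow\quad\Gamma[\omega]/c_2\le\Gamma[\omega']\le\Gamma[\omega]/c_1.\tag{3.2}$$

For $g\in\mathcal S$ and $\theta\in\mathbb R^s$, define
$$v_\theta=\sum_i\lambda_ie^{\theta_i}v_i,\qquad \ell(g,\theta)=\int\log g\,d\mathbb P_n+\sum_i\lambda_i\theta_i-\int v_\theta g .$$
The function $\ell$ is concave in $(\log g,\theta)$. It is unchanged when $g$ is multiplied by $e^{-c}$ and $c$ is added to every $\theta_i$. Concavity in logarithmic coordinates has been used in this model by Gill, Vardi and Wellner (1988), Davidov and Iliopoulos (2009) and Chan et al. (2018).

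**Lemma 3.1.** *The maximizers of $L_n$ over $\mathcal G$ are exactly the functions $g/\int g$ for which $(g,\theta)$ maximizes $\ell$ over $\mathcal S\times\mathbb R^s$ for some $\theta$. For any such pair, $g=\Gamma[v_\theta]$ and $e^{-\theta_i}=\int v_ig$.*

*Proof.* Let $g\in\mathcal G$ have $L_n(g)>0$, and let $\bar g\in\mathcal S$ agree with $g$ at the observations. Then $\bar g\le g$. If $\bar g\ne g$, the inequality is strict on a subinterval of $(0,b)$, and $\bar v_n>0$ gives $L_n(\bar g)>L_n(g)$. Since $L_n$ is scale invariant, it suffices to maximize over $\mathcal S$.

For $g\in\mathcal S$, the function $\ell(g,\cdot)$ is uniquely maximized at $\theta_i=-\log\int v_ig$. Its maximum is $n^{-1}\log L_n(g)$ plus a constant not depending on $g$. Together with (G1), this proves the lemma. $\square$

### 3.2. Existence, Uniqueness and Comparison with the Oracle

Define
$$\tilde g_n=\Gamma[\bar v_n],\qquad d_n=\int\bar v_n|\tilde g_n-g_0|,\qquad e_i=\int v_i\tilde g_n-1,\qquad\epsilon_n=\max_i|e_i| .$$

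**Proposition 3.2.** *Assume (A)–(C), and let $\rho_n=12\sqrt K\epsilon_n/\kappa$. On the event $d_n\le\kappa/(60K^{3/2})$, we have $\rho_n\le1/5$, the MLE exists and is unique, and*
$$\frac{1-\rho_n}{1+\rho_n}\le\frac{\hat g_n(x)}{\tilde g_n(x)/\int\tilde g_n}\le\frac{1+\rho_n}{1-\rho_n},\qquad0<x\le T_n .$$

*Proof.* By (B), $\epsilon_n\le Kd_n$, so $\epsilon_n\le\rho_n\le1/5$. Also $\pi_i\le K\lambda_i$, so $V_\xi\le K\|\xi\|^2$. Hence (C) gives, for centered $\xi$,
$$\int V_\xi\,\bar v_n\tilde g_n\ge(\kappa-Kd_n)\|\xi\|^2\ge\frac\kappa2\|\xi\|^2.\tag{3.3}$$
We proceed in three steps.

(i) *A restricted maximizer.* The function $\theta\mapsto\max_g\ell(g,\theta)$ is finite and concave, hence continuous. So $\ell$ attains a maximum $\ell^*$ on $\mathcal S\times[-\frac12,\frac12]^s$. By the invariance of $\ell$, there is a pair $(g,\theta)$ with $\ell(g,\theta)=\ell^*$ such that $g=\Gamma[v_\theta]$, $\theta$ is centered, and $\max_i\theta_i-\min_i\theta_i\le1$. In particular $|\theta_i|\le1$.

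Let $\phi=\log(g/\tilde g_n)$ on $(0,T_n]$. By (3.2), $\theta_i+\phi\ge-1$. Applying (G2) to $\log g$ and to $\log\tilde g_n$ gives $\int\phi\,d\mathbb P_n\le\int\phi\,\bar v_n\tilde g_n$. Therefore
$$0\le\ell(g,\theta)-\ell(\tilde g_n,0)\le-\sum_i\lambda_i\int v_i\tilde g_n\{e^{\theta_i+\phi}-1-(\theta_i+\phi)\}-\sum_i\lambda_i\theta_ie_i .$$
Since $e^t-1-t\ge t^2/3$ for $t\ge-1$, (3.3) yields
$$\frac\kappa6\|\theta\|^2\le\frac13\int V_\theta\,\bar v_n\tilde g_n\le\epsilon_n\|\theta\| .$$
Thus $\|\theta\|\le6\epsilon_n/\kappa$.

(ii) *The restriction is inactive.* By the Cauchy–Schwarz inequality,
$$\left|\frac{v_\theta}{\bar v_n}-1\right|\le2\sum_i\pi_i|\theta_i|\le2\sqrt K\|\theta\|\le\rho_n .$$
Hence, by (3.2),
$$(1+\rho_n)^{-1}\tilde g_n\le g\le(1-\rho_n)^{-1}\tilde g_n.\tag{3.4}$$
It follows that $\int v_ig\in[2/3,3/2]$ for every $i$. So the vector with entries $\theta_i^*=-\log\int v_ig$ is interior to $[-\frac12,\frac12]^s$, and $\ell(g,\theta^*)\ge\ell(g,\theta)=\ell^*$. By concavity, $(g,\theta^*)$ is a global maximizer. Lemma 3.1 shows that $g/\int g$ is an MLE, and (3.4) gives the stated bounds.

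(iii) *Uniqueness.* Let $(g',\theta')$ be another global maximizer. Strict convexity of the exponential forces $\theta_i'-\theta_i^*+\log(g'/g)=0$ a.e. on $\{v_i>0\}\cap(0,T_n]$, for every $i$. Thus $V_{\theta'-\theta^*}=0$ a.e. on $(0,T_n]$. By (3.3), $\theta'-\theta^*$ is a constant vector, so $g'$ is proportional to $g$. $\square$

## 4. Rates of Convergence of the Oracle $\tilde g_n$ and Its Linear Functionals

### 4.1. Pointwise Behavior of $\tilde g_n$

We begin with local bounds derived from the min-max formula; see Cator (2008) for related bounds. For an interval $I$, let $\Omega(I)$ be the supremum of $n|\mathbb P_n(J)-P_n(J)|$ over intervals $J\subset I$. For $a\in[0,b)$ and $p>0$, let
$$Z(a,p)=\sup_J\frac{|\mathbb P_n(J)-P_n(J)|}{\max\{P_n(J),p\}},$$
where $J$ ranges over intervals of the form $(y,a]$ or $(a,y]$.

**Lemma 4.1.** *The following hold with absolute constants $C$.*

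(i) *If $nP_n(I)\le\mu$, then $E\Omega(I)\le C\min(\mu,\mu^{1/2})$ and $E\Omega(I)^4\le C(\mu+\mu^2)$.*

(ii) *$EZ(a,p)\le C\min\{(np)^{-1/2},(np)^{-1/3}\}$. If $np\ge1/8$, then $EZ(a,p)^4\le C(np)^{-2}$.*

(iii) *For $0<y<x<z<b$,*
$$\tilde g_n(x)\le g_0(y)\{1+Z(y,p)\}\quad\text{if }p\le P_n(y,x],$$
$$\tilde g_n(x)\ge g_0(z)\{1-Z(z,p)\}\quad\text{if }p\le P_n(x,z].$$

*Proof.* (i) Symmetrize with independent signs (van der Vaart and Wellner, 1996, Lemma 2.3.6, which does not require identical distributions). Given the data, the symmetrized supremum is at most twice the maximal modulus of a simple random walk with $N=n\mathbb P_n(I)$ steps. Doob's inequality gives $E\Omega(I)\le CE\sqrt N$ and $E\Omega(I)^4\le CEN^2$. Now use $\sqrt N\le N$, $EN\le\mu$ and $EN^2\le\mu+\mu^2$.

(ii) For $k\ge0$, let $I_k$ be the union of the admissible $J$ with $P_n(J)\le2^kp$. Then $P_n(I_k)\le2^{k+1}p$ and $Z(a,p)\le2\sup_k\Omega(I_k)/(2^knp)$. Apply (i) and sum over $k$, noting that $\min(\mu,\mu^{1/2})\le\mu^{2/3}$.

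(iii) Monotonicity of $g_0$ gives $P_n(y,t]\le g_0(y)\int_y^t\bar v_n$ and $P_n(t,z]\ge g_0(z)\int_t^z\bar v_n$. So (3.1) implies
$$g_0(z)\inf_{t<x}\frac{\mathbb P_n(t,z]}{P_n(t,z]}\le\tilde g_n(x)\le g_0(y)\sup_{t\ge x}\frac{\mathbb P_n(y,t]}{P_n(y,t]}.\qquad\square$$

In place of a bound on $g_0'$ we use a truncated maximal slope. The maximal function of the derivative of a monotone function appears in a similar role in the boundary model of Reiß and Selk (2017). For $x\in(0,b)$, put
$$\Lambda(x)=\max\left\{\frac1{H(x)},\ \frac1{H(b)-H(x)},\ \sup_{y\in(0,b),\,y\ne x}\frac{\min\{1,|g_0(y)/g_0(x)-1|\}}{|H(y)-H(x)|}\right\}$$
and $D(x)=\Lambda(x)/g_0(x)$. Here $H(b)$ may be infinite. Note that $D$ is finite at regular points.

**Lemma 4.2.** *There is an absolute constant $C$ such that, for every $x\in(0,b)$,*
$$E|\tilde g_n(x)-g_0(x)|\le Cg_0(x)\{D(x)/n\}^{1/3}.$$
*If $n\ge D(x)$, the same bound holds for the $L^4$ norm.*

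*Proof.* We may assume $D=D(x)<\infty$. Let $0<p\le1/(8D)$ and $h=2p/g_0(x)$, so that $h\le1/(4\Lambda(x))$. Since $\bar v_n\ge v/2$, there are $y<x<z$ in $(0,b)$ with
$$H_n(x)-H_n(y)=H_n(z)-H_n(x)=h,$$
and the corresponding increments of $H$ are at most $2h$. By the definition of $\Lambda$, both $g_0(y)/g_0(x)$ and $g_0(z)/g_0(x)$ are within $2h\Lambda(x)=4pD\le1/2$ of one. In particular, $P_n(y,x]$ and $P_n(x,z]$ are at least $p$. Lemma 4.1(iii) gives
$$|\tilde g_n(x)/g_0(x)-1|\le4pD+2Z(y,p)+Z(z,p).$$

If $n\ge D$, take $p=n^{-1/3}D^{-2/3}/8$. Then $np\ge1/8$, and by Lemma 4.1(ii) the right side has $L^4$ norm at most $C(D/n)^{1/3}$. If $n<D$, take $p=1/(8D)$. The right side then has mean at most $1/2+C(D/n)^{1/3}\le C(D/n)^{1/3}$. $\square$

**Lemma 4.3.** *Suppose that $E|\log g_0(X)|^m<\infty$ for some $m>1/2$. Then $\int vg_0D^{1/3}<\infty$. If, in addition, $x_0\in[0,b)$ and $1(X>x_0)/v(X)\in L^q$ with $3/q+1/m<2$, then $\int_{x_0}^bg_0D^{1/3}<\infty$.*

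*Proof.* For $k\in\mathbb Z$, let $J_k=\{x\in(0,b):2^k<g_0(x)\le2^{k+1}\}$ and $f_k=\min(g_0,2^{k+2})\circ H^{-1}$. For $x\in J_k$ and any $y\in(0,b)$,
$$\min\{1,|g_0(y)/g_0(x)-1|\}\le2^{-k}|f_k(H(y))-f_k(H(x))| .$$
So on $J_k$ the supremum in the definition of $\Lambda$ is bounded by the uncentered Hardy–Littlewood maximal function of the measure $-2^{-k}df_k$, evaluated at $H(x)$. This measure has mass at most $4$. By the weak type $(1,1)$ inequality, its maximal function exceeds $t$ on a set of length at most $C/t$. On the scale $H$, each of the other two terms in $\Lambda$ exceeds $t$ on a set of length at most $1/t$. Hence $\int_{J_k}1(\Lambda>t)\,v\le C/t$, and
$$\Pr\{X\in J_k,\ D(X)>t\}\le2^{k+1}\int_{J_k}1(\Lambda>2^kt)\,v\le C/t .$$

Use this for $|k|\le M$ and Markov's inequality for the remaining $k$. With $M=t^{1/(m+1)}$ and $t\ge1$,
$$\Pr\{D(X)>t\}\le CM/t+CM^{-m}\le Ct^{-m/(m+1)} .$$
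Thus $D(X)^{1/3}\in L^r$ for every $r<3m/(m+1)$. Since $m>1/2$, we may take $r=1$, which is the first claim.

The inequality $3/q+1/m<2$ says exactly that the exponent conjugate to $q$ is less than $3m/(m+1)$. The second claim follows from Hölder's inequality applied to
$$\int_{x_0}^bg_0D^{1/3}=E\{1(X>x_0)D(X)^{1/3}/v(X)\}.\qquad\square$$

The next proof follows the switching method of Groeneboom (1985). We give it because the pooled observations form a triangular array and smoothness is assumed at one point only.

**Lemma 4.4.** *Assume (A) and (B). At every regular point $x$,*
$$n^{1/3}\{\tilde g_n(x)-g_0(x)\}\xrightarrow{d}\sigma(x)\mathbb Y,\qquad n^{1/3}\{E\tilde g_n(x)-g_0(x)\}\to0 .$$

*Proof.* The second claim follows from the first, the symmetry of $\mathbb Y$ and the $L^4$ bound of Lemma 4.2.

Write $x_t=x+tn^{-1/3}$. By (A) and regularity, locally uniformly in $t$,
$$n^{1/3}\{H_n(x_t)-H_n(x)\}\to v(x)t,\qquad n^{1/3}\{g_0(x_t)-g_0(x)\}\to g_0'(x)t.\tag{4.1}$$
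If $g_0'(x)=0$, apply Lemma 4.1 with $y=x_{-M}$ and $z=x_M$. It gives $\limsup_nn^{1/3}E|\tilde g_n(x)-g_0(x)|\le CM^{-1/2}$ for every $M$, as required.

Now let $g_0'(x)<0$. Fix $c\in\mathbb R$, put $a_n=g_0(x)+cn^{-1/3}$, and let $U_n$ be the largest maximizer of $t\mapsto\mathbb P_n(0,t]-a_nH_n(t)$. Then $n^{1/3}(U_n-x)$ maximizes
$$\mathbb W_n(t)+n^{2/3}\int_x^{x_t}(g_0-a_n)\,dH_n,$$
where
$$\mathbb W_n(t)=n^{2/3}\{(\mathbb P_n-P_n)(0,x_t]-(\mathbb P_n-P_n)(0,x]\}.$$
By (4.1), the drift converges locally uniformly to $v(x)\{g_0'(x)t^2/2-ct\}$.

The process $\mathbb W_n$ is a sum of independent centered terms bounded by $n^{-1/3}$. By (B), each observation falls between $x$ and $x_t$ with probability $O(n^{-1/3})$. So the covariances converge to those of $\{v(x)g_0(x)\}^{1/2}W$, and Lindeberg's theorem gives finite-dimensional convergence. Partition a compact range of $t$ into intervals of length $\eta$. By the fourth moment bound in Lemma 4.1(i), the probability that $\mathbb W_n$ oscillates by more than $\varepsilon$ on one of them has limit superior at most $C\eta/\varepsilon^4$. Hence $\mathbb W_n$ converges weakly, uniformly on compacta.

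By (G3) and Lemma 4.1(iii),
$$\{U_n\ge x_{2M}\}=\{\tilde g_n(x_{2M})\ge a_n\}\subset\big\{g_0(x_M)\{1+Z(x_M,P_n(x_M,x_{2M}])\}\ge a_n\big\}.$$
By (4.1) and Lemma 4.1(ii), the probability of this event has limit superior $O(M^{-3/2})$ as $M\to\infty$. The event $\{U_n<x_{-2M}\}$ is treated in the same way with the lower bound in Lemma 4.1(iii). So $n^{1/3}(U_n-x)$ is tight.

The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) and Brownian scaling now give
$$n^{1/3}(U_n-x)\xrightarrow{d}\{\sigma(x)\mathbb Y-c\}/|g_0'(x)| .$$
Since $\mathbb Y$ has a continuous law, $\Pr\{\tilde g_n(x)\ge a_n\}=\Pr(U_n\ge x)\to\Pr\{\sigma(x)\mathbb Y\ge c\}$. $\square$

### 4.2. Linear Functionals of $\tilde g_n$

**Lemma 4.5.** *If a measurable function $r$ takes values in an interval of length $R$, then for $t>0$,*
$$\Pr\left(\left|\int r\bar v_n(\tilde g_n-E\tilde g_n)\right|>t\right)\le2e^{-2nt^2/R^2}.$$

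*Proof.* Remove one atom of mass $1/n$ from $\mathbb P_n$ in (3.1), and call the result $\tilde g_n^-$. Then $\tilde g_n^-\le\tilde g_n$ and $\int\bar v_n(\tilde g_n-\tilde g_n^-)=1/n$. As the removed observation varies, $\int r\bar v_n\tilde g_n$ therefore stays in an interval of length $R/n$. The claim is the bounded differences inequality of McDiarmid (1989). $\square$

**Proposition 4.6.** *Assume (A), (B) and $E|\log g_0(X)|^m<\infty$ for some $m>1/2$. Then $d_n=O_p(n^{-1/3})$ and $\epsilon_n=o_p(n^{-1/3})$. If, in addition, $x_0\in[0,b)$ and $1(X>x_0)/v(X)\in L^q$ with $3/q+1/m<2$, then*
$$\int_{x_0}^b(\tilde g_n-g_0)=o_p(n^{-1/3}).$$

*Proof.* The bound on $d_n$ follows from Lemmas 4.2 and 4.3.

Let $B_n=n^{1/3}(E\tilde g_n-g_0)$. Then $B_n\to0$ a.e. by Lemma 4.4, and $|B_n|\le Cg_0D^{1/3}$ by Lemma 4.2. By (B), Lemma 4.3 and dominated convergence,
$$n^{1/3}\max_i|Ee_i|\le2K\int v|B_n|\to0 .$$
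Apply Lemma 4.5 with $r=v_i/\bar v_n\in[0,K]$ and take a union bound over the $s\le n$ samples:
$$\Pr\left\{\max_i|e_i-Ee_i|>K\sqrt{(\log n)/n}\right\}\le2/n .$$
Hence $\epsilon_n=o_p(n^{-1/3})$.

For the last claim, fix $\eta>0$ and split $(x_0,b)$ according to whether $v\ge\eta$. The integral over the part where $v\ge\eta$ has mean $o(n^{-1/3})$ by dominated convergence. It differs from its mean by $O_p(n^{-1/2})$, by Lemma 4.5 with $R=2/\eta$. For the other part,
$$n^{1/3}E\int_{x_0}^b1(v<\eta)|\tilde g_n-g_0|\le C\int_{x_0}^b1(v<\eta)g_0D^{1/3},$$
which tends to zero as $\eta\downarrow0$. $\square$

Propositions 3.2 and 4.6 together give the following uniform approximation. It needs no moment of $1/v(X)$.

**Corollary 4.7.** *Assume (A)–(C) and $E|\log g_0(X)|^m<\infty$ for some $m>1/2$. Then $\hat g_n$ exists and is unique with probability tending to one, and*
$$\sup_{0<x\le T_n}\left|\frac{\hat g_n(x)}{\tilde g_n(x)/\int\tilde g_n}-1\right|=o_p(n^{-1/3}).$$

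## 5. Asymptotic Distribution of $\hat g_n$

### 5.1. The Chernoff Limit

*Proof of Theorem 1.1.* Proposition 4.6 with $x_0=0$ gives $\int\tilde g_n=1+o_p(n^{-1/3})$. By Corollary 4.7, $\hat g_n(t_0)=\tilde g_n(t_0)\{1+o_p(n^{-1/3})\}$. Lemma 4.4 completes the proof. $\square$

### 5.2. Sharpness of the Moment Condition

The counterexample is a staircase. On each step, the Grenander estimator puts at least as much mass on the left half as on the right half. We choose the weight so that these imbalances accumulate in the normalizing constant.

*Proof of Theorem 1.2.* By increasing $m$ and $q$ if necessary, we may assume $3/q+1/m=2$. Then $q>3/2$ and $m/q=(2m-1)/3$. For $k\ge1$, put
$$p_k=c\,k^{-1-m}\{\log(k+1)\}^{-3/2},\qquad r_k=k^{m/q},$$
with $c$ chosen so that $\sum_{k\ge1}p_k=1/2$. Then
$$\sum_kp_kk^m<\infty,\qquad\sum_kr_kp_k^{2/3}=c^{2/3}\sum_k\frac1{k\log(k+1)}=\infty.\tag{5.1}$$
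Partition the positive integers into consecutive finite sets $G_1,G_2,\dots$ with $\sum_{k\in G_l}r_kp_k^{2/3}\ge l$. Let $\eta\in(0,1)$ be an absolute constant, fixed in step (iii). Choose $n_1'<n_2'<\cdots$ so that, for all $k\in G_l$,
$$N_k:=\lfloor\eta(n_l'p_k)^{1/3}\rfloor\ge1,\qquad r_k\le(n_l')^{1/6}.$$

(i) *The model.* We define a decreasing density $f$ on consecutive intervals $J_0,J_1,\dots$, each open on the left and closed on the right. On $J_0=(0,1/3]$, let $f(u)=2-3u$. For $k\ge1$, $J_k$ consists of $N_k$ steps of mass $p_k/N_k$ each, and the $j$th step has height $4^{-k}2^{1-j/N_k}$. These intervals cover $(0,\infty)$. At either endpoint $a$ of any step in $J_k$,
$$f(a+)/f(a-)\le2^{-1/N_k}\le1-1/(2N_k).\tag{5.2}$$

Let $\bar r=r_k$ on $J_k$, with $r_0=1$. Let $\chi$ equal $-1$ on the left half of each step, $+1$ on the right half, and $0$ on $J_0$. Put
$$r=\bar r(2+\chi),\qquad c_r=\int rf<\infty,\qquad\Phi(u)=c_r^{-1}\int_0^ur,$$
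and define
$$g_0=f\circ\Phi^{-1},\qquad w_1=c_r/(r\circ\Phi^{-1}).$$
Then $\int g_0=\int w_1g_0=1$. So $v=w_1$, $H=\Phi^{-1}$, and $H(X)$ has density $f$. Assumptions (A)–(C) are trivial, and the two moment conditions follow from the first sum in (5.1). The point $t_0=\Phi(1/6)$ has the stated local properties.

(ii) *The normalizing constant.* Let $\mathbb F$ be the empirical distribution function of the variables $H(X_{1j})$. Let $\hat F$ be its least concave majorant and $\hat f$ the left derivative of $\hat F$. These variables form an unbiased sample from $f$, and below we apply Lemmas 4.1 and 4.5 to that sample. By Lemma 3.1, $\hat g_n=\tilde g_n/\int\tilde g_n$ with $\tilde g_n=\hat f\circ H$. Since $\int\bar r\chi f=0$,
$$c_r\left(\int\tilde g_n-1\right)=2\int\bar r(\hat f-f)-\sum_{k\ge1}r_kQ_k,\qquad Q_k=-\int_{J_k}\chi\hat f .$$
Each $Q_k$ is nonnegative, because $\hat f$ decreases. Property (G2) with $\psi=-\bar r$ gives $\int\bar r\hat f\le\int\bar r\,d\mathbb F$. Since $\int\bar r^{3/2}f<\infty$, the Marcinkiewicz–Zygmund law gives $\int\bar r\,d\mathbb F-\int\bar rf=o_p(n^{-1/3})$. Hence, along $n=n_l'$,
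$$c_r\left(1-\int\tilde g_n\right)\ge\sum_{k\in G_l}r_kQ_k-o_p(n^{-1/3}).\tag{5.3}$$

(iii) *A lower bound on $EQ_k$.* Let $n=n_l'$ and $k\in G_l$. Consider a step $(a,a']$ of $J_k$, with midpoint $a''$ and mass $\mu=p_k/N_k\ge1/n$. It contributes $2\hat F(a'')-\hat F(a)-\hat F(a')$ to $Q_k$. The same combination of values of $\mathbb F$ has mean zero. With $\Delta=\hat F-\mathbb F\ge0$, the expected contribution is therefore
$$2E\Delta(a'')-E\Delta(a)-E\Delta(a').$$

By concavity, $2n\Delta(a'')\ge\max(\Sigma,0)$, where $\Sigma=n\{\mathbb F(a)+\mathbb F(a')-2\mathbb F(a'')\}$. The variable $\Sigma$ is a sum of $n$ i.i.d. symmetric variables with values in $\{0,\pm1\}$. It satisfies $E\Sigma^2=n\mu$ and $E\Sigma^4\le4(n\mu)^2$. Hölder's inequality gives $E|\Sigma|\ge\sqrt{n\mu}/2$, so
$$2E\Delta(a'')\ge\tfrac14\sqrt{\mu/n}.$$

To bound $E\Delta(a)$, let $\gamma=1/(4N_k)$ and $\tau=\{f(a-)+f(a+)\}/2$. By (5.2), $(1+\gamma)f(a+)\le\tau\le(1-\gamma)f(a-)$. Since $\hat F(a)\le\sup_{u\ge0}\{\mathbb F(u)-\tau(u-a)\}$, we obtain
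$$\Delta(a)\le\sup_J\left\{\left|\int_Jd\mathbb F-\int_Jf\right|-\gamma\int_Jf\right\},$$
where $J$ ranges over intervals with endpoint $a$. Thus $\Delta(a)>t$ implies $Z(a,t/\gamma)>\gamma$. For $t\ge1/(n\gamma)$, the fourth moment bound in Lemma 4.1(ii) gives $\Pr\{\Delta(a)>t\}\le C(n\gamma t)^{-2}$. Integration yields $E\Delta(a)\le CN_k/n$, and the same holds at $a'$.

Summing over the $N_k$ steps,
$$EQ_k\ge\frac14\sqrt{\frac{N_kp_k}n}-\frac{CN_k^2}n\ge\left(\frac14\sqrt{\eta/2}-C\eta^2\right)n^{-1/3}p_k^{2/3}.$$
Here $C$ is absolute, so we can fix $\eta$ such that the bracket is a positive constant $c_1$.

(iv) *Conclusion.* For $n=n_l'$, the sum in (5.3) has mean at least $c_1l\,n^{-1/3}$. By Lemma 4.5 with $R=2n^{1/6}$, it differs from its mean by $O_p(n^{-1/3})$. Hence $n^{1/3}(1-\int\tilde g_n)\to\infty$ in probability along this subsequence. Since $1/t\ge2-t$ for $t>0$,
$$\hat g_n(t_0)-g_0(t_0)\ge\tilde g_n(t_0)-g_0(t_0)+\tilde g_n(t_0)\left(1-\int\tilde g_n\right),$$
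and Lemma 4.4 completes the proof. $\square$

### 5.3. Weights Vanishing at the Origin

The Grenander estimator has a Poisson limit near zero (Woodroofe and Sun, 1993; Balabdaoui et al., 2011). We show that, for $\alpha\ge2$, this boundary behavior determines the normalizing constant and so affects the MLE at every regular point.

*Proof of Theorem 1.3.* The min-max formula and the strong law give $1\le\mathbb S(u)\le\sup_{z\ge u}\mathbb N(z)/z$. Since $\mathbb N(z)/z$ is a reverse martingale, Doob's inequality gives $E\{\mathbb S(u)-1\}\le2u^{-1/2}$. Also $\mathbb S(0+)=\sup_{z>0}\mathbb N(z)/z\in(1,\infty)$ almost surely. As $\alpha>1$, it follows that $0<\mathbb V_\alpha<\infty$.

Put $h_n=\{(\alpha+1)/(c_0g_*n)\}^\beta$, so that $c_\alpha=g_*n^\beta h_n$. We split $\int(\tilde g_n-g_0)$ at $Mh_n$ and at $x_0$, where $M$ is large and $x_0$ is small. By Proposition 4.6, the part over $(x_0,b)$ is $o_p(n^{-1/3})$, and hence $o_p(n^{-\beta})$.

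(i) *The middle range.* Let $h\le x_0$, $\nu=nh^{\alpha+1}$ and $0<\tau\le1/2$. For $x\in(h,2h]$, apply Lemma 4.1 with $y=x-\tau h$, $z=x+\tau h$, and $p$ a small constant multiple of $\tau h^{\alpha+1}$. This gives
$$E|\tilde g_n(x)-g_0(x)|\le g_0(x-\tau h)-g_0(x+\tau h)+C(\tau\nu)^{-1/2}.$$
The integral of the first difference over $(h,2h]$ is at most $2\tau h\{g_*-g_0(3h)\}\le C\tau h^{1+\zeta}$. Take $\tau=\min\{1/2,(\nu h^{2\zeta})^{-1/3}\}$. Since $n^\beta h=\nu^\beta$,
$$n^\beta E\int_h^{2h}|\tilde g_n-g_0|\le C\{\nu^{\beta-1/2}+h^{\zeta/3}\nu^{\beta-1/3}\}.$$
Sum over $h=2^jMh_n\le x_0$, $j\ge0$. For large $M$ we have $\nu\ge1$, and $\beta\le1/3$. Therefore
$$n^\beta E\int_{Mh_n}^{x_0}|\tilde g_n-g_0|\le C\{M^{(1-\alpha)/2}+x_0^{\zeta/3}\},\tag{5.4}$$
where $C$ does not depend on $M$ or on the small number $x_0$.

(ii) *The Poisson limit and independence.* Let $u_n(x)=ng_*H_n(x)$, so that $u_n(h_nt)\to t^{\alpha+1}$. Let $\mathbb N_n$ be the counting process of the points $u_n(X_{ij})$, and let $\mathbb S_n$ be the left derivative of its least concave majorant. Then $\tilde g_n=g_*\mathbb S_n\circ u_n$. We have $E\mathbb N_n(u)\le u$ and $E\mathbb N_n(u)\to u$. By (B), each point falls in $[0,u]$ with probability at most $Ku/n$. Thus $\mathbb N_n$ converges in law to $\mathbb N$.

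Let $\mathbb W_n$ be the process in the proof of Lemma 4.4, with $x=t_0$. For large $n$, finitely many values of $\mathbb N_n$ and of $\mathbb W_n$ involve disjoint regions of $(0,b)$. Apart from deterministic centering, each observation therefore contributes a factor $1+z'+z''$ to their joint characteristic function, where $1+z'$ and $1+z''$ are the marginal factors. Uniformly over the observations, $z'=O(1/n)$ and $z''=o(1)$. So the joint characteristic function differs from the product of the marginal ones by at most $\sum|z'z''|\to0$. The two processes thus converge jointly to independent limits. By the argmax argument of Lemma 4.4, $\mathbb N_n$ and $n^{1/3}\{\tilde g_n(t_0)-g_0(t_0)\}$ converge jointly to the independent pair $\mathbb N$ and $\sigma(t_0)\mathbb Y$.

(iii) *The initial range.* Fix $u_0>M^{\alpha+1}$. For $R>u_0$, let $\mathbb S_n^R$ and $\mathbb S^R$ be the slopes of the least concave majorants on $[0,R]$. In a Skorokhod representation, the finitely many points of $\mathbb N_n$ in $[0,R]$ converge to those of $\mathbb N$, all of which are positive. Bounded convergence gives
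$$\int_0^M\mathbb S_n^R(u_n(h_nt))\,dt\to\int_0^M\mathbb S^R(t^{\alpha+1})\,dt .$$
For $u\le u_0$, the min-max formula gives
$$\frac{\mathbb N_n(R)-\mathbb N_n(u_0)}R\le\mathbb S_n^R(u)\le\mathbb S_n(u)\le\max\left\{\mathbb S_n^R(u),\ \sup_{z\ge R}\frac{\mathbb N_n(z)}{z-u_0}\right\}.$$
The last supremum is at most $\{1+Z(0,R/n)\}R/(R-u_0)$. By Lemma 4.1(ii), this bound tends to one in probability as $n\to\infty$ and then $R\to\infty$. So does the leftmost term. Hence $\sup_{u\le u_0}|\mathbb S_n-\mathbb S_n^R|\to0$ in the same sense. The strong law gives the corresponding statement for $\mathbb S$. Therefore, jointly with the limits in (ii),
$$n^\beta\int_0^{Mh_n}(\tilde g_n-g_0)\xrightarrow{d}c_\alpha\int_0^M\{\mathbb S(t^{\alpha+1})-1\}\,dt .$$

Let $M\to\infty$ and $x_0\downarrow0$, and use (5.4). We obtain
$$\left(n^{1/3}\{\tilde g_n(t_0)-g_0(t_0)\},\ n^\beta\Big(\int\tilde g_n-1\Big)\right)\xrightarrow{d}\big(\sigma(t_0)\mathbb Y,\ c_\alpha\mathbb V_\alpha\big).$$
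Finally, Corollary 4.7 gives
$$\hat g_n(t_0)-g_0(t_0)=\{\tilde g_n(t_0)-g_0(t_0)\}-g_0(t_0)\left(\int\tilde g_n-1\right)+o_p(n^{-\beta}),$$
and the theorem follows. $\square$

## 6. Discussion

### 6.1. Comparison with Chan et al. (2018)

Chan et al. (2018) identified the functionals $\int w_i\hat g_n$ as the main obstacle to a limit theorem, and the present proof also turns on them. The treatments differ in three respects.

1. They derive $s$ approximate linear equations for these functionals and invert the resulting matrix. Proposition 3.2 instead uses one likelihood inequality and the order property (3.2). Its constants involve only $K$ and $\kappa$, which is what permits $s=n$.

2. Their score equations use test functions built from $w_i\circ g_0^{-1}$, and so depend on global smoothness and strict monotonicity. Proposition 4.6 uses only the differentiability almost everywhere that every monotone function has. The smallness of the pointwise bias of isotonic estimators has been exploited for other purposes, under smoothness assumptions, by Banerjee, Durot and Sen (2019).

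3. Under their assumptions the functionals converge at rate $\sqrt n$. Root-$n$ theory for functionals of the ordinary Grenander estimator is given by Jankowski (2014) and Söhl (2015). We prove only an $o_p(n^{-1/3})$ error, which is all that the pointwise limit needs. Accordingly, (D) allows $q<2$, where $1/v(X)$ may have infinite variance.

### 6.2. Concluding Remarks

Under (A)–(C), Theorems 1.1 and 1.2 show that moments of orders $(q,m)$ guarantee the Chernoff limit if and only if $3/q+1/m<2$. This is a statement about classes of models, and we do not claim that (D) is necessary for an individual model. Nor do we claim that (B) or (C) is necessary. Designs in which the overlap shrinks with $n$, or in which disjoint strata are linked only through monotonicity, are not covered here.
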